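# A short convergence proof for a proximal point method for quasi-equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak convergence theorem of Mohammadi and Zamani Eskandani for quasi-equilibrium problems in uniformly convex and uniformly smooth Banach spaces. Under their continuity conditions and Minty-type solvability assumption, every weak cluster point of their proximal point method is a solution. The whole sequence converges weakly if the solution is unique, or if the constraint mapping is quasi $\phi$-nonexpansive and the duality mapping satisfies their separation condition. The proof rests on one elementary inequality, which controls the steps in the space and in its dual at once. We also recover their two strong convergence theorems, under the same additional conditions.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Consider a bifunction $f:E\times E\to\mathbb R$ and a mapping $K:C\to2^C$ with nonempty closed convex values. A point $p\in C$ solves the quasi-equilibrium problem $\mathrm{QEP}(f,K)$ if

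$$p\in K(p)\quad\text{and}\quad f(p,y)\ge0\quad\forall y\in K(p).\tag{1.1}$$

We write $S(f,K)$ for the solution set. The choice $K\equiv C$ gives the usual equilibrium problem.

Existence of solutions is treated in [2], and an extragradient method for nonmonotone problems in [12]. For proximal methods, see [11] in Hilbert spaces and [3], [10] for projected solutions. Mohammadi and Zamani Eskandani [8] proved weak convergence of a proximal method in Banach spaces, without assuming $f$ monotone. Our purpose is to simplify the proof of that result, [8, Theorem 1].

The original proof is the only one we know of. It estimates the three stages of the algorithm separately, first at a Minty-type solution and then at a cluster point [8, Lemma 1 and Proposition 6]. It also imports two geometric results: a proposition of Kamimura and Takahashi [7], to show that the steps tend to zero in $E$, and the uniform continuity of the duality mapping $J$ on bounded sets, to transfer this to $E^*$.

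We use none of these four results. We regard the three stages as steps of one kind in a single sequence, and estimate such a step by two versions of $4ab\le(a+b)^2$:

$$4\langle v,Ju\rangle\le\|u+v\|^2,\qquad 4\langle v,Ju\rangle\le\|Ju+Jv\|^2.$$

The steps then tend to zero in both $E$ and $E^*$ by the definition of uniform convexity. The argument also shows that quasi $\phi$-nonexpansiveness, a standing assumption in [8], is needed only to prove uniqueness of the weak cluster point.

Several of the ideas are borrowed. The half-spaces $H(u,v)$ used below come from the theory of Bregman monotone sequences of Bauschke, Borwein and Combettes [4]. Our estimate is an elementary instance of two known principles: the comparison of Bregman distances with convexity gaps (see [6]) and their primal–dual symmetry (see [5]). The passage to the limit and the final uniqueness argument, which is of Opial's type [9], follow [8].

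Section 2 contains the definitions and hypotheses. The weak convergence theorem is proved in Section 3, and Section 4 deals with strong convergence.

## 2. PRELIMINARIES

From now on $E$ is uniformly convex and uniformly smooth. Equivalently, $E$ and $E^*$ are both uniformly convex. In particular, $E$ is reflexive. We use $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is onto, and it is the derivative of $\frac12\|\cdot\|^2$. Following [1], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2.\tag{2.1}$$

For $a,b$ both in $E$ or both in $E^*$, put

$$\Delta(a,b)=\|a\|^2+\|b\|^2-\tfrac12\|a+b\|^2\ \ge\ \tfrac12(\|a\|-\|b\|)^2.$$

We use the definition of uniform convexity in its homogeneous form: for bounded sequences,

$$\Delta(a_n,b_n)\to0\quad\Longrightarrow\quad a_n-b_n\to0.\tag{2.2}$$

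Indeed, every subsequence has a further one along which $\|a_n\|$, $\|b_n\|$ and $\frac12\|a_n+b_n\|$ tend to a common limit $r$. The case $r=0$ is trivial, and for $r>0$ the usual definition applies to $a_n/\|a_n\|$ and $b_n/\|b_n\|$.

For $u,v\in E$, define the closed convex set

$$H(u,v)=\{p\in E:\langle p-v,Jv-Ju\rangle\ge0\}.$$

The generalized projection $P_Du$ onto a nonempty closed convex set $D$ is the unique minimizer of $\phi(\cdot,u)$ over $D$. The derivative of $\phi(\cdot,u)$ at $v$ is $2(Jv-Ju)$, so the first-order condition for this minimum reads

$$D\subset H(u,P_Du).\tag{2.3}$$

**Definition 1.** The mapping $K$ is *quasi $\phi$-nonexpansive* if $\mathrm{Fix}(K)=\{p\in C:p\in K(p)\}$ is nonempty and $\phi(p,P_{K(x)}x)\le\phi(p,x)$ for all $p\in\mathrm{Fix}(K)$ and $x\in C$.

We keep the labels of [8] for the hypotheses. In B6 we write out demiclosedness and lower semicontinuity as they are defined there.

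- **B1:** $f$ vanishes on the diagonal.
- **B2:** $f$ is continuous.
- **B3:** $f$ is convex in its second variable.
- **B4:** For some $\theta\ge0$, we have $f(x,y)+f(y,x)\le\frac\theta2(\phi(x,y)+\phi(y,x))$ on $E\times E$.
- **B5:** For sequences in $C$, the relations $a_k\rightharpoonup a$, $b_k\to b$ and $\limsup_k f(a_k,b_k)\ge0$ imply $f(a,b)\ge0$.
- **B6:** Whenever $a_k\rightharpoonup a$ in $C$, the following hold:
  - (a) if $d(a_k,K(a_k))\to0$, then $a\in K(a)$;
  - (b) each point of $K(a)$ is the norm limit of a sequence $w_k\in K(a_k)$.

The solvability assumption is that

$$S^*=\Big\{s\in\bigcap_{x\in C}K(x):\ f(y,s)\le0\ \ \forall y\in\bigcup_{x\in C}K(x)\Big\}$$

is nonempty. Finally, the separation condition [8, (3.16)] requires that, for sequences in $C$,

$$a_k\rightharpoonup a,\quad b_k\rightharpoonup b,\quad a\ne b\quad\Longrightarrow\quad\liminf_{k\to\infty}|\langle a-b,Ja_k-Jb_k\rangle|>0.\tag{2.4}$$

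## 3. PROXIMAL POINT METHOD AND WEAK CONVERGENCE

In our notation, the method of [8] is as follows.

**Algorithm 1.**

1. *Initialization:* Choose $x_0\in C$, $\beta>0$ and $\{\lambda_k\}\subset(0,\beta]$.
2. *Iterative step:* Put $y_k=P_{K(x_k)}x_k$, and take $z_k\in K(x_k)$ with

$$f(z_k,y)+\lambda_k\langle y-z_k,Jz_k-Jy_k\rangle\ge0\quad\forall y\in K(x_k).\tag{3.1}$$

Then put $C_k=C\cap\bigcap_{i=0}^kH(y_i,z_i)$ and $x_{k+1}=P_{C_k}z_k$.

In [8] one also assumes B1–B4 and $\lambda_k>\theta$, which make (3.1) uniquely solvable. The convergence theorem concerns a sequence already generated, and our proof applies however the $z_k$ were obtained. We omit the stopping test $z_k=x_k$. When it is met, $y_k=x_k$, so $x_k$ is a solution by (3.1), and the run can be continued as a constant sequence.

**Lemma 1.** *If $u,v\in E$ and $p\in H(u,v)$, then*

$$0\le\max\{\Delta(u,v),\,\Delta(Ju,Jv)\}\le\phi(p,u)-\phi(p,v).$$

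*Proof.* Expanding (2.1) gives

$$\phi(p,u)-\phi(p,v)=\phi(v,u)+2\langle p-v,Jv-Ju\rangle\ge\phi(v,u).\tag{3.2}$$

Since $4ab-4b^2\le a^2$ for real $a,b$,

$$\begin{aligned}
4\langle v,Ju\rangle&=4\langle u+v,Ju\rangle-4\|Ju\|^2\le\|u+v\|^2,\\
4\langle v,Ju\rangle&=4\langle v,Ju+Jv\rangle-4\|v\|^2\le\|Ju+Jv\|^2.
\end{aligned}$$

These inequalities say exactly that $\phi(v,u)\ge\Delta(u,v)$ and $\phi(v,u)\ge\Delta(Ju,Jv)$. ∎

The next theorem contains [8, Theorem 1].

**Theorem 1.** *Assume B5, B6 and $S^*\ne\emptyset$, and let $\{x_k\}$ be generated by Algorithm 1.*

*i) The sequence $\{x_k\}$ is bounded, and its weak cluster points lie in $S(f,K)$.*

*ii) If the problem has a unique solution, or if $K$ is quasi $\phi$-nonexpansive and (2.4) holds, then $\{x_k\}$ converges weakly to a point of $S(f,K)$.*

*Proof.* List the iterates $x_0,y_0,z_0,x_1,y_1,z_1,\dots$ as one sequence $\{u_n\}$, and let $s\in S^*$. Since $s\in K(x_k)$ and $f(z_k,s)\le0$, (3.1) gives $s\in H(y_k,z_k)$ for every $k$. So $s$ lies in $C_k$ as well as in $K(x_k)$, and (2.3) covers the two projection steps. Thus

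$$S^*\subset H(u_n,u_{n+1})\quad\text{for all }n.\tag{3.3}$$

By Lemma 1, the nonnegative sequence $\phi(s,u_n)$ is nonincreasing. Hence its successive differences tend to zero, and $\{u_n\}$ is bounded by (2.1). Lemma 1 and (2.2), used in $E$ and in $E^*$, now give

$$u_{n+1}-u_n\to0\quad\text{and}\quad Ju_{n+1}-Ju_n\to0.\tag{3.4}$$

i) Work along a subsequence with $x_k\rightharpoonup p$. Then $p\in C$, and (3.4) gives $z_k\rightharpoonup p$ and $d(x_k,K(x_k))\le\|x_k-y_k\|\to0$. So $p\in K(p)$ by B6(a). Given $y\in K(p)$, choose $w_k\in K(x_k)$ with $w_k\to y$ by B6(b). By (3.1) and (3.4),

$$f(z_k,w_k)\ge-\beta\,\|w_k-z_k\|\,\|Jz_k-Jy_k\|\to0.$$

Hence $f(p,y)\ge0$ by B5, and $p\in S(f,K)$.

ii) By reflexivity, it suffices to show that there is only one weak cluster point. If the solution is unique, this follows from (i).

In the other case, let $p$ be a weak cluster point. The closed convex set $C_k$ contains every $x_j$ with $j>k$, so $p\in C_k\subset H(y_k,z_k)\cap H(z_k,x_{k+1})$. Also $p\in\mathrm{Fix}(K)$ by (i). Lemma 1 and Definition 1 yield

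$$\phi(p,x_{k+1})\le\phi(p,z_k)\le\phi(p,y_k)\le\phi(p,x_k).$$

Therefore, for any two weak cluster points $p$ and $q$, the sequence

$$2\langle p-q,Jx_k\rangle=\phi(q,x_k)-\phi(p,x_k)+\|p\|^2-\|q\|^2$$

converges. Taking $x_{k_n}\rightharpoonup p$ and $x_{l_n}\rightharpoonup q$, we get $\langle p-q,Jx_{k_n}-Jx_{l_n}\rangle\to0$. So $p=q$ by (2.4). ∎

## 4. STRONG CONVERGENCE

Relations (3.3) and (3.4) also give [8, Theorems 2 and 3]. Neither (2.4) nor quasi $\phi$-nonexpansiveness is assumed in this section.

**Definition 2.** The bifunction $f$ is *strongly pseudo-monotone* if, for some $\alpha>0$, the inequality $f(x,y)\ge0$ always implies $f(y,x)\le-\alpha\|x-y\|^2$. A function $h:E\to\mathbb R$ is *strongly convex*, and $-h$ is *strongly concave*, if

$$h(tx+(1-t)y)\le th(x)+(1-t)h(y)-t(1-t)\|x-y\|^2$$

for all $x,y\in E$ and $t\in[0,1]$.

In the next theorem we identify the limit in advance, so there is no need to compare cluster points.

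**Theorem 2.** *Assume B1–B3, B5, B6 and $S^*\neq\emptyset$, and let $\{x_k\}$ be generated by Algorithm 1. Suppose that one of the following holds:*

*i) $f$ is strongly pseudo-monotone;*

*ii) $f$ is strongly convex in its second variable;*

*iii) $f$ is strongly concave in its first variable.*

*Then $S^*$ consists of one point $s$, this point lies in $S(f,K)$, and $x_k\to s$.*

*Proof.* Fix $s\in S^*$ and put $m_k=\frac12(z_k+s)$. Every point $v$ of the segment $[s,z_k]$ lies in $K(x_k)$, so $f(v,s)\le0$. We claim that there are $c>0$ and $w_k\in\{s,m_k\}$ with

$$f(z_k,w_k)\le-c\|z_k-s\|^2\quad\text{for all }k.\tag{4.1}$$

i) For $v=(1-t)s+tz_k$ with $0<t<1$, B1 and B3 give $0=f(v,v)\le tf(v,z_k)$. Dividing by $t$ and letting $t\to0$, we get $f(s,z_k)\ge0$ by B2. (This is Minty's classical argument.) Take $w_k=s$ and $c=\alpha$.

ii) We have $f(z_k,m_k)\le\frac12f(z_k,s)-\frac14\|z_k-s\|^2$. Take $w_k=m_k$ and $c=\frac14$.

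iii) We have $0\ge f(m_k,s)\ge\frac12f(z_k,s)+\frac14\|z_k-s\|^2$. Take $w_k=s$ and $c=\frac12$.

Now (4.1) and (3.1) give $c\|z_k-s\|^2\le\beta\|z_k-s\|\,\|Jz_k-Jy_k\|$. By (3.4), $z_k\to s$ and $x_k\to s$. Since $s\in S^*$ was arbitrary, $S^*=\{s\}$. Finally, $s\in S(f,K)$ by Theorem 1(i). ∎

For the last result we use the interior point argument of [8], applied once to the sequence $\{u_n\}$.

**Theorem 3.** *Assume B5, B6 and $\operatorname{int}S^*\ne\emptyset$. Then every sequence $\{x_k\}$ generated by Algorithm 1 converges in norm to a point of $S(f,K)$.*

*Proof.* Choose $s\in E$ and $r>0$ such that $s+h\in S^*$ whenever $\|h\|\le r$. Applying (3.3) to these points and minimizing over $h$, and then using (3.2), we get

$$2r\|Ju_{n+1}-Ju_n\|\le2\langle s-u_{n+1},Ju_{n+1}-Ju_n\rangle\le\phi(s,u_n)-\phi(s,u_{n+1}).$$

The right-hand side is summable, so $\{Ju_n\}$ converges in norm. Since $J$ is onto, the limit is $Jp$ for some $p\in E$. Lemma 1 with $v=p$ gives

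$$\Delta(u_n,p)\le\phi(p,u_n)=\|p\|^2-2\langle p,Ju_n\rangle+\|Ju_n\|^2\to0.$$

Hence $u_n\to p$ by (2.2), and $p\in S(f,K)$ by Theorem 1(i). ∎
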